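# Hardness of Clustering With Center Constraints, Directly from 3SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a graph of conflicts and a metric on its vertices, we want conflict-free centers that minimize the total distance from the vertices to the centers. Chalermsook and Venkatasubramanian showed that, unless P = NP, the best polynomial time approximation ratio is linear in the aspect ratio of the metric, even when the graph induces the metric or the metric induces the graph. Their proof rests on Håstad's theorem, and hence on the PCP theorem, parallel repetition and the long code.

We give a short proof that starts from ordinary 3SAT and quotes no inapproximability or low-degree testing theorem. For every aspect ratio $R\ge2$ and fixed $\varepsilon>0$, it rules out the ratio $(1-\varepsilon)(R-1)$ for both variants, unless P = NP. The main saving comes from a code that is decoded with two queries and never has to be tested.

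## 1 Introduction

Consider a graph $G=(V,E)$, whose edges mark pairs that cannot both be centers, and a metric $d$ on $V$. The *minimum edge-weighted independent set* problem is the following.

▶ **Problem 1.1 (MWIS).** Among the nonempty independent sets $S$ of $G$, find one that minimizes $\sum_{v\in V}d(v,S)$.

The problem was posed by Kolahi et al. as a model of database repair, and it also models clustering with constraints on the centers (see [7]). Write $\Delta$ and $\delta$ for the largest and smallest distances between distinct points. The matching heuristic for vertex cover achieves the ratio $2\Delta/\delta$.

**The known lower bound.** Chalermsook and Venkatasubramanian [7, Theorem 1] proved that, unless P = NP, this ratio is optimal up to a constant factor in each of two special cases.

- **w-MWIS:** $d$ is the shortest path metric of $G$ under given edge weights.
- **d-MWIS:** the edges of $G$ are the pairs at distance at most 1.

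Their theorem is worded as excluding an $O(\Delta/\delta)$ approximation. As their summary table makes clear, this means a lower bound of $\Omega(\Delta/\delta)$.

**Where the difficulty lies.** The reduction in [7] is short because it imports its gap from Håstad's theorem [14]. With a worse constant, it could use the basic PCP theorem [2, 3] instead. The simplest route we know of therefore passes through Dinur's proof of that theorem [9] or the recent algebraic proof of Amireddy et al. [1].

### 1.1 Our Contributions

We prove the lower bound together with the gap that it needs. The outside facts we use are the NP-hardness of 3SAT, Chebyshev's inequality, Bertrand's postulate and elementary algebra, including the Schwartz–Zippel lemma.

The proof begins with the first stage of the algebraic PCP construction, in which a test reads a few blocks of polylogarithmically many bits. We replace all the later stages by one identity (Lemma 6) and a majority vote (Section 4.4). This is possible because an independent set must respect *every* edge, while a PCP verifier can check only a few random constraints. We do not obtain the PCP theorem itself.

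**Table 1.** What each route to the lower bound uses to create the gap.

| Route | Ingredients |
|---|---|
| [7] with [14] | PCP theorem, parallel repetition, Fourier analysis of the long code |
| [7] with [9] | Expanders, iterated gap amplification, composition with an assignment tester |
| [7] with [1] | Arithmetization, a quoted low-degree test, two inner codes with their local tests and self-correctors |
| This paper | Arithmetization, a low-degree test proved here, one untested inner code |

**Earlier ideas that we use.** The arithmetization is standard [2, 4], with the vanishing certificate of Ben-Sasson and Sudan [6]. The plane test and its analysis by induction on dimension are due to Raz and Safra [18]; we need only the easy case of high agreement. The code is a version of the two-server private information retrieval scheme of Dvir and Gopi [10]. It is close to the forms in [12, 17] and uses the two-prime idea of [5, 13]. Inner codes of subexponential length also drive [1].

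Our graph has the consistency edges of Feige et al. [11]. Placing a two-query decoder on an edge comes from work on parameterized clique by Lin [15] and by Lin, Ren, Sun and Wang [16], who use locally testable codes. In that setting Chen, Feng, Laekhanukit and Liu [8] avoided testing for the Hadamard code. The step that we have not found elsewhere is Section 4.4, which gets NP-hardness of the gap from the untested Dvir–Gopi code.

**Organization.** Section 3 derives the lower bound from a gap for independent set, and Section 4 proves that gap. Section 5 is independent of these. It gives a short LP-free proof of the bi-criteria algorithm of [7], valid in every metric.

## 2 Preliminaries

**Graphs and formulas:** We write $\alpha(\Gamma)$ for the size of a largest independent set of a graph $\Gamma$. Every clause has exactly three literals, with repetition allowed.

**Polynomials:** Let $\mathbb F$ be the field of prime order $q$, and let $D<q$. Functions on an affine space over $\mathbb F$ may be vector-valued. Such a function has *degree at most $D$* if each coordinate is a polynomial of total degree at most $D$. By the Schwartz–Zippel lemma, two distinct polynomials of degree at most $D$ agree on at most a $D/q$ fraction of the points. We write $\operatorname{err}(f)$ for the least fraction of values of $f$ that must be changed to give it degree at most $D$.

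**Sampling:** All planes and hyperplanes are affine. Let $B$ be a set of density $\mu$ in a space of dimension at least 2, and let $H$ be a uniformly random hyperplane. A given point lies in $H$ with probability $1/q$, and two given distinct points do so with probability at most $1/q^2$. Hence $|B\cap H|$ has variance at most $|B|/q\le|H|$. Since $|H|\ge q$, Chebyshev's inequality gives

$$\Pr\left[\,\left|\frac{|B\cap H|}{|H|}-\mu\right|\ge\tau\right]\le\frac1{q\tau^2}.\tag{1}$$

## 3 Hardness of Approximation

Our goal is the following form of [7, Theorem 1].

▶ **Theorem 1.** *Fix $0<\varepsilon<1$ and a rational $R\ge2$. Unless P = NP, neither d-MWIS nor w-MWIS has a polynomial time $(1-\varepsilon)(R-1)$-approximation on instances with $\Delta/\delta=R$. In particular, the ratio $\Delta/(4\delta)$ cannot be achieved. The same holds when $R\ge 2$ is a function of $|V|$ computable in time polynomial in $|V|$.*

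We deduce it from the next statement. With an unspecified constant this is the theorem of Arora and Safra [3]. We prove it in full in Section 4.

▶ **Theorem 2.** *A 3SAT formula $\Phi$ can be turned in polynomial time into a graph $\Gamma$ and a positive integer $k$ such that:*

- *(Yes-Instance:) If $\Phi$ is satisfiable, then $\alpha(\Gamma)\ge k$.*
- *(No-Instance:) Otherwise, $\alpha(\Gamma)\le(1-\frac1{160})k$.*

**Construction:** First widen the gap by the usual graph product. Take the $\ell$-tuples of vertices of $\Gamma$, and join two tuples if they are adjacent in some coordinate. A set of tuples is independent exactly when all its projections are, so the product has independence number $\alpha(\Gamma)^\ell$. Taking a large constant $\ell$ and replacing $k$ by $k^\ell$, we may assume that $\alpha(\Gamma)\le\varepsilon k$ in the No-Instance. We may also assume that $k\ge2$ and that $\Gamma$ is not complete, since otherwise the answer is evident.

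Let $N=|V(\Gamma)|$ and $\rho=R-1$. We use the standard multicolored version of $\Gamma$, with edge weights $1$ and $\rho$ as in [7]. The vertex set of $G$ consists of $k$ *copies* $V(\Gamma)\times\{i\}$. Each copy is a clique with edges of weight 1. For $i\ne j$, join $(u,i)$ to $(v,j)$ by an edge of weight $\rho$ if $u=v$ or $uv\in E(\Gamma)$.

In the shortest path metric, adjacent vertices are at distance 1 within a copy and $\rho$ across copies. Nonadjacent vertices $(u,i)$ and $(v,j)$ are at distance exactly $\rho+1$, through $(u,j)$. So $\Delta/\delta=R$, and the edges are exactly the pairs at distance at most $\rho$. After scaling by $1/\rho$, which changes no ratio, this is an instance of both w-MWIS and d-MWIS.

**Analysis:** In the Yes-Instance, let $\{v_1,\dots,v_k\}$ be independent in $\Gamma$. The centers $(v_i,i)$ are independent in $G$ and cost $k(N-1)<kN$.

In the No-Instance, every independent set of $G$ projects injectively to an independent set of $\Gamma$. So at least $(1-\varepsilon)k$ copies have no center, and the cost is at least $(1-\varepsilon)\rho kN$.

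A $(1-\varepsilon)\rho$-approximation therefore decides whether $\Phi$ is satisfiable. For $\varepsilon=1/2$ this ratio is at least $R/4$. Since $|V|$ does not depend on $R$, we may choose $R$ as a function of $|V|$. This proves Theorem 1 from Theorem 2. ◀

## 4 Creating the Gap

We first create a gap for tests that read a few long blocks of bits. We then encode the blocks so that any bit can be recovered from two short symbols. The vertices of $\Gamma$ will hold symbols, and its edges will check clauses.

### 4.1 The Plane Test

The first lemma says that a function that is close to low degree on many hyperplanes is close to low degree on the whole space.

▶ **Lemma 3.** *Let $f$ be defined on a space of dimension at least 3. Let $\theta\le1/5$, $0<\eta\le1$ and $q\ge(4(D+2)/\eta)^3$. If $\operatorname{err}(f|_H)\le\theta$ for at least an $\eta$ fraction of the hyperplanes $H$, then $\operatorname{err}(f)\le\theta+\eta$.*

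**Proof.** Call these hyperplanes *good*. On each good $H$, fix a polynomial $P_H$ of degree at most $D$ closest to $f|_H$. Draw good hyperplanes $H_1,\dots,H_{D+2}$ uniformly and independently. Call the sequence *regular* if, for all distinct $i,j,l$:

- (a) $H_i\cap H_j$ is a hyperplane of $H_j$, and $f$ differs from $P_{H_j}$ on less than $2/5$ of it;
- (b) $H_i\cap H_j\ne H_l\cap H_j$.

Suppose for a moment that $H_i$ is uniform among all hyperplanes. It is parallel or equal to $H_j$ with probability at most $1/q$, and otherwise it cuts $H_j$ in a uniform hyperplane. By (1), condition (a) fails with probability at most $26/q$. If $H_l\cap H_j$ is nonempty, then (b) fails with probability at most $1/q$, because $H_i$ must contain a given point. Conditioning $H_i$ to be good multiplies these bounds by at most $1/\eta$. So the sequence is regular with probability at least $1-27(D+2)^3/(\eta q)\ge1/2$.

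In a regular sequence, $P_{H_i}$ and $P_{H_j}$ agree on more than $1/5>D/q$ of $H_i\cap H_j$, and hence on all of it. We glue these polynomials one at a time, starting from $P=0$. Let $\lambda_i$ be an affine function with zero set $H_i$. Suppose that $P$ has degree at most $D$ and equals $P_{H_i}$ on $H_i$ for all $i<j$. Then $P_{H_j}-P$ vanishes on $j-1$ distinct hyperplanes of $H_j$. As $D<q$, it factors on $H_j$ as

$$P_{H_j}-P=\lambda_1\cdots\lambda_{j-1}P',\qquad\text{where } P'=0\text{ or }\deg P'\le D-j+1.$$

Extend $P'$ to the whole space without raising its degree, and add $\lambda_1\cdots\lambda_{j-1}P'$ to $P$. The new $P$ has degree at most $D$ and is correct on $H_1,\dots,H_j$. At $j=D+2$ we must have $P'=0$. Thus the polynomial built from the first $D+1$ hyperplanes is already correct on the last one.

By averaging, fix $H_1,\dots,H_{D+1}$ so that at least half of the good hyperplanes complete them to a regular sequence, and build $P$ from them. The set $B=\{x:f(x)\ne P(x)\}$ then has density at most $\theta$ in at least an $\eta/2$ fraction of all hyperplanes. If $B$ had density above $\theta+\eta$, then (1) would bound this fraction by $1/(q\eta^2)<\eta/2$. ◀

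▶ **Corollary 4.** *Let $f$ be defined on a space of dimension between 2 and $M$, with $\operatorname{err}(f)>1/5$ and $q\ge(80M(D+2))^3$. Assign any polynomial $T_\pi$ of degree at most $D$ to each plane $\pi$. For a uniform plane $\pi$ and a uniform $x\in\pi$, we have $\Pr[T_\pi(x)\ne f(x)]\ge1/10$.*

**Proof.** Choose $\pi$ by passing to a random hyperplane repeatedly, and put $\eta=1/(20M)$. Suppose that the error of the restriction of $f$ exceeds $1/5-(j-1)\eta$ before step $j$. By Lemma 3, it exceeds $1/5-j\eta$ after that step, except with probability less than $\eta$. There are fewer than $M$ steps. So $\operatorname{err}(f|_\pi)>3/20$ with probability at least $19/20$, and $\frac{19}{20}\cdot\frac3{20}>\frac1{10}$. ◀

### 4.2 Tests on Long Blocks

Let $n$ be the length of $\Phi$, which we may assume is large, and let $L=\lceil\log_2n\rceil$.

▶ **Lemma 5.** *There is a positive integer constant $c$ such that the following can be built from $\Phi$ in polynomial time: disjoint blocks of $L^c$ Boolean variables each, and a nonempty list of tests, each a 3CNF formula involving at most seven blocks. If $\Phi$ is satisfiable, some assignment satisfies all the tests. Otherwise, every assignment violates at least $1/10$ of them.*

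**Proof.** Put $m=\lceil L/\log_2L\rceil$, $M=3m+3$ and $D=2ML$. Choose a prime $q$ between $(80M(D+2))^3$ and twice that number. Then $q=L^{O(1)}$ and $q^M=n^{O(1)}$.

Let $K=\{0,\dots,L-1\}\subset\mathbb F$, and name the variables of $\Phi$ by distinct points of $K^m$. Write points of $\mathbb F^M$ as $y=(x_1,x_2,x_3,b_1,b_2,b_3)$, with $x_i\in\mathbb F^m$ and $b_i\in\mathbb F$. The clause "variable $x_i$ has value $b_i$ for some $i$" is then a point of $K^M$. Let $C$ be the polynomial, of degree less than $L$ in each variable, that is 1 at the clauses of $\Phi$ and 0 elsewhere on $K^M$. Let $Z(\xi)=\prod_{\kappa\in K}(\xi-\kappa)$. For functions $a:\mathbb F^m\to\mathbb F$ and $Q:\mathbb F^M\to\mathbb F^M$, consider the equation

$$C(y)\prod_{i=1}^3\bigl(a(x_i)-b_i\bigr)=\sum_{j=1}^MZ(y_j)\,Q_j(y).\tag{2}$$

*The tests.* Create a block for each value $a(x)$ and each value $Q(y)$. For each plane $\pi\subseteq\mathbb F^m$, create a block for the coefficients of a polynomial $T_\pi:\pi\to\mathbb F$ of degree at most $D$, in fixed coordinates on $\pi$. Do the same for a polynomial $T'_{\pi'}:\pi'\to\mathbb F^M$ on each plane $\pi'\subseteq\mathbb F^M$. Field elements are written in binary and read modulo $q$.

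There is one test for each triple $(y,\pi,\pi')$ with $x_1\in\pi$ and $y\in\pi'$, so there are $n^{O(1)}$ tests. The test checks (2) at $y$, and checks that $T_\pi(x_1)=a(x_1)$ and $T'_{\pi'}(y)=Q(y)$. It reads at most six blocks. With $C(y)$ and the other constants hard-wired, it is a Boolean circuit of size $L^{O(1)}$. Give the test a private seventh block for the gate values, and write it as a 3CNF formula gate by gate. Pad all blocks to a common length $L^c$.

*Yes-Instance.* Let $a$ interpolate a satisfying assignment, with degree less than $L$ in each variable. The left side of (2) has degree at most $D$ and vanishes on $K^M$. Divide it by $Z(y_1),\dots,Z(y_M)$ in turn. The remainder has degree less than $L$ in each variable and vanishes on $K^M$, so it is zero. The quotients $Q_j$ thus satisfy (2), and they have degree at most $D$. Using the restrictions of $a$ and $Q$ on the planes, and the true gate values, we satisfy every test.

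*No-Instance.* Fix any assignment to the blocks. If $\operatorname{err}(a)>1/5$ or $\operatorname{err}(Q)>1/5$, Corollary 4 gives the claim. Otherwise, let $\tilde a$ and $\tilde Q$ be closest polynomials of degree at most $D$.

These cannot satisfy (2) identically. If they did, every clause would have $\tilde a(x_i)=b_i$ for some $i$, and making $x$ true exactly when $\tilde a(x)=1$ would satisfy $\Phi$. Both sides have degree at most $4D$, so $\tilde a$ and $\tilde Q$ satisfy (2) on at most a $4D/q$ fraction of the points.

In a random test, each of $x_1,x_2,x_3,y$ is uniform. So with probability at least $1/5$, all four values read from $a$ and $Q$ agree with $\tilde a$ and $\tilde Q$. The test therefore fails with probability at least $1/5-4D/q\ge1/10$. ◀

### 4.3 A Two-Query Code

A block has too many possible values to give each one a vertex. The following code spreads a block over polynomially many symbols from an alphabet of polynomial size.

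▶ **Lemma 6** (after [10]). *Fix a positive integer $c$. In time $2^{O(L)}$ one can construct an abelian group $U$ and an alphabet $\Sigma$, both of size $2^{O(L)}$, together with nonzero shifts $u_i\in U$ and decoders $\operatorname{dec}_i:\Sigma^2\to\{0,1\}$ for $1\le i\le L^c$, with the following property. Every $z\in\{0,1\}^{L^c}$ has a table $A:U\to\Sigma$ such that*

$$\operatorname{dec}_i\bigl(A(r),A(r+u_i)\bigr)=z_i\qquad\text{for all } i \text{ and all } r\in U.$$

**Proof.** Fix a prime $p>c$ and a prime divisor $p'$ of $2^p-1$. Then 2 has order $p$ modulo $p'$, so $p'>p$. Let $s=\lceil L^{1/p'}\rceil$. Index the bits of $z$ by words in $I=\{1,\dots,s\}^{cp'}$, padding $z$ with zeros. The Hamming distance $h(i,j)$ of two words is less than $pp'$. It is therefore divisible by both primes exactly when $i=j$.

Let $U$ be the span of the functions $I\to\mathbb F_p$ that depend on at most $p'$ coordinates. Define $W$ in the same way over $\mathbb F_{p'}$. Both spaces have dimension at most $2^{cp'}s^{p'}=O(L)$. Put

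$$u_i(j)=1-h(i,j)^{p-1}\in\mathbb F_p,\qquad g_i(j)=1-h(i,j)^{p'-1}\in\mathbb F_{p'}.$$

Since $h(i,\cdot)$ is a sum of functions of one coordinate, $u_i\in U$ and $g_i\in W$. By Fermat's little theorem, these functions are the 0/1 indicators of $p\mid h(i,j)$ and $p'\mid h(i,j)$. In particular, $u_i\neq0$.

Let $\Sigma$ be the set of linear maps $W\to\mathbb F_{p'}$, and let $A(r)$ be the map

$$g\mapsto\sum_{j\in I}z_j\,2^{r(j)}g(j).$$

This is well defined because $2^p=1$ in $\mathbb F_{p'}$. Now

$$A(r+u_i)(g_i)-A(r)(g_i)=\sum_{j\in I}z_j\,2^{r(j)}\bigl(2^{u_i(j)}-1\bigr)g_i(j)=2^{r(i)}z_i,$$

since only the term $j=i$ survives. So we let $\operatorname{dec}_i(\sigma,\sigma')$ be 1 exactly when $\sigma(g_i)\ne\sigma'(g_i)$. All these objects can be listed in time $2^{O(L)}$. ◀

### 4.4 Proof of Theorem 2

**Construction:** Take the tests of Lemma 5 and the code of Lemma 6. A *site* is a pair $(t,\mathbf r)$, where $t$ is a test and $\mathbf r=(r_1,r_2,r_3)\in U^3$. Let $k$ be the number of sites. The *cells* of a site are the pairs $(e,r_j)$, where $e$ is a block of $t$ and $j\in\{1,2,3\}$. There are at most 21 of them.

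A vertex $(t,\mathbf r,\phi)$ of $\Gamma$ is a site together with a labeling $\phi$ of its cells by symbols of $\Sigma$. There are at most $k|\Sigma|^{21}=n^{O(1)}$ vertices. Join $(t,\mathbf r,\phi)$ and $(t',\mathbf r',\phi')$ by an undirected edge in either of the following cases.

1. They give different labels to a common cell.
2. They decode a false clause. That is, $t=t'$ has a clause whose $j$th literal concerns bit $i_j$ of block $e_j$, we have $\mathbf r'=\mathbf r+(u_{i_1},u_{i_2},u_{i_3})$, and for each $j=1,2,3$ the value $\operatorname{dec}_{i_j}\bigl(\phi(e_j,r_j),\phi'(e_j,r'_j)\bigr)$ makes the $j$th literal false.

There are no loops, because the shifts are nonzero. The graph can be built in polynomial time.

**Analysis:** In the Yes-Instance, take an assignment satisfying all the tests, and encode each block $e$ by a table $A_e$ as in Lemma 6. At every site, label each cell $(e,r)$ by $A_e(r)$. These $k$ vertices agree on common cells and decode every bit correctly, so they are independent.

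In the No-Instance, let $S$ be any independent set. By rule 1, $S$ has at most one vertex at each site, and its labels are consistent. Extend them arbitrarily to tables $A_e:U\to\Sigma$. These tables need not be close to codewords. Assign to bit $i$ of block $e$ a majority value of

$$\operatorname{dec}_i\bigl(A_e(r),A_e(r+u_i)\bigr)\qquad(r\in U),$$

breaking ties arbitrarily. By Lemma 5, this assignment violates at least $1/10$ of the tests.

Fix a violated test $t$ and a false clause in it, and let $\mathbf u=(u_{i_1},u_{i_2},u_{i_3})$ be the shifts of that clause. The coordinates of a uniform $\mathbf r\in U^3$ are independent. So for at least $|U|^3/8$ triples $\mathbf r$, all three decodings return their majority values. For each such $\mathbf r$, rule 2 forces $S$ to miss one of the sites $(t,\mathbf r)$ and $(t,\mathbf r+\mathbf u)$. A site lies in at most two of these pairs, so $S$ misses at least $1/16$ of the sites of $t$.

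All tests have the same number of sites. Hence $|S|\le(1-\frac1{160})k$. This proves Theorem 2 and completes the proof of Theorem 1. ◀

## 5 Bi-criteria Approximation for d-MWIS

Section 4 of [7] complements the lower bound with an algorithm for Euclidean space of fixed dimension. By rounding a geometric LP, it finds centers of cost $O(\mathrm{OPT}/\varepsilon)$ at mutual distance at least $1-\varepsilon$. The classical maximal matching heuristic gives the same guarantee in any metric.

▶ **Theorem 7.** *For any instance of d-MWIS and $0<\varepsilon<1/3$, one can find in polynomial time centers at mutual distance at least $1-\varepsilon$ whose cost is at most $(2/\varepsilon)\mathrm{OPT}$.*

For $1/3\le\varepsilon<1$, the guarantee of [7] follows by running the algorithm with parameter $1/4$.

**Proof.** Let $c_v$ be the distance from $v$ to its nearest center in a fixed optimal solution. Two points have either the same optimal center or centers more than 1 apart. So

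$$c_u+c_v\ge\min\{d(u,v),\,1-d(u,v)\}.\tag{3}$$

Take a maximal matching among the pairs with $\varepsilon<d(u,v)<1-\varepsilon$. On the unmatched points, $d(u,v)\le\varepsilon$ is an equivalence relation, because $2\varepsilon<1-\varepsilon$. Different classes are at distance at least $1-\varepsilon$. In each class, open a point with the least total distance to that class. Then, while some point is at distance more than 1 from all open centers, open it. The centers have the required separation.

Let $v$ minimize $c_v$ in a class $X$. By (3), every $u\in X$ has $d(u,v)\le c_u+c_v\le2c_u$, so $X$ costs at most $2\sum_{u\in X}c_u$. A matched pair $u,v$ costs at most 2, and (3) gives $2\le(2/\varepsilon)(c_u+c_v)$. Summing over the classes and the matched pairs proves the bound. ◀
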